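# Convex Sets That Admit a Strong Slater Constraint Qualification, and the Best Error Bound It Can Give

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Mangasarian's strong Slater constraint qualification (CQ), the distance to the solution set $S$ of a system of convex inequalities is at most a condition constant times the residual. We determine exactly how small this bound can be made by changing the system while keeping $S$. Here $S\ne R^n$ is closed and convex with nonempty interior, and the constraints are real valued on all of $R^n$. Some system describing $S$ satisfies the CQ if and only if $S$ is not "pinched" at infinity. The infimum of the bound is then an explicit distance to the tangent cones of $S$. Every nonpolyhedral closed convex cone with interior can be cut by one halfspace so that no system describing the result satisfies the CQ, even with auxiliary variables. We also characterize the sets for which some system has a global error bound after being tightened, and the recession cones that rule out both obstructions.

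**Key Words.** Strong Slater constraint qualification, global error bounds, bounded excess, tangent cones, reformulation.

**Abbreviated Title.** Sets that admit a strong Slater CQ

## 1 Introduction

Let $S\neq R^n$ be a closed convex subset of $R^n$ with nonempty interior. A *description* of $S$ is a convex function $g:R^n\to R^m$, for any $m$, such that

$$S=\{x\mid g(x)\le 0\}. \tag{1}$$

Put $\bar g:=\max_i g_i$, fix a norm on $R^n$, and for $p$ on the boundary $\partial S$ let

$$\gamma_g(p):=\inf_{\bar g(\hat x)<0}\frac{\|\hat x-p\|}{-\bar g(\hat x)},\qquad \gamma(g):=\sup_{p\in\partial S}\gamma_g(p). \tag{2}$$

The Slater CQ requires that $\bar g(\hat x)<0$ for some $\hat x$. The strong Slater CQ of Mangasarian [11] requires that $\gamma(g)<\infty$, and it gives [11, Theorem 3.4]

$$\operatorname{dist}(x,S)\le\gamma(g)\,\|g(x)_+\|_\infty\qquad\forall x\in R^n. \tag{3}$$

We ask which sets have a description satisfying this CQ, and how small the right side of (3) can be made.

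S. M. Robinson [15] obtained a global error bound under the Slater CQ for bounded $S$. Auslender and Crouzeix [1] treated unbounded $S$ by an asymptotic CQ, Deng [3] by a Slater condition on the recession functions, and Klatte [7] by a bounded excess condition. Lewis and Pang [9] characterized the systems that have a global error bound. Klatte and Li [8] sorted many such conditions into three classes: bounded excess, the strong Slater CQ, and the condition of Lewis and Pang. Wei, Théra and Yao [17] related a directional derivative form of the strong Slater CQ to stability under perturbations. Mangasarian remarked on the difficulty of separating his CQ from the ordinary Slater CQ. Separating systems are known, among them Shironin's polynomial system (see [10]) and the semidefinite systems of [13, Section 4.1]. All these results concern a given $g$, and leave open whether a failure can be repaired by describing $S$ differently. The existence of well behaved defining functions has been studied for smooth domains [4, 5], but we know of no corresponding result for these CQs.

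We first show that the left side of (3) can be raised to a function $\rho_S(x)$ that does not depend on $g$ (Theorem 2.3). Our main result (Theorem 3.5) is the converse. A description satisfying the strong Slater CQ exists exactly when $\rho_S$ is finite everywhere, and in that case $\rho_S(x)$ is the infimum of the right side of (3). Theorem 4.3 gives a parallel existence criterion for bounded excess. Examples 2.4 and 4.4 then show that the three classes of Klatte and Li remain distinct in $R^3$ even when the description may be chosen freely. Finally, every nonpolyhedral closed convex cone with interior yields a set that cannot be repaired (Theorem 5.1), and we list the recession cones for which repair is always possible (Theorem 5.2). In particular, it is always possible in the plane.

Our notation follows [11]. A prime denotes transposition and $y_+$ the componentwise positive part of $y$. The closed unit ball is $B$, the dual norm is $\|\cdot\|_*$, and $\inf\emptyset:=\infty$. For $p\in\partial S$, the tangent cone $T(p)$ is the closure of $\bigcup_{t>0}t(S-p)$, and the normal cone $N(p)$ is its polar. We write

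$$\mathcal A:=\{\ell\mid \ell(x)=u'x-\beta,\ \|u\|_*=1,\ \ell\le0\text{ on }S\}.$$

The signed distance $\sup_{\ell\in\mathcal A}\ell$ is negative on $\operatorname{int}S$ and equals $\operatorname{dist}(\cdot,S)$ elsewhere. Thus every $S$ has a description with a Slater point and a global error bound.

## 2 A Lower Bound Valid for All Descriptions

We measure the distance from $x$ to a tangent cone, allowing only displacements that belong to that cone. For a single cone, functionals of this kind are familiar in ordered normed spaces; see [14].

**Definition 2.1 Tangent Distance** *For $x\in R^n$ and $p\in\partial S$,*

$$\rho_p(x):=\min\{\|d\|\mid d\in T(p),\ x-p+d\in T(p)\},\qquad \rho_S(x):=\sup_{p\in\partial S}\rho_p(x). \tag{4}$$

The minimum exists because $T(p)$ is a closed cone with interior. Clearly $\rho_S=0$ on $S$.

**Lemma 2.2** *We have $\rho_S\ge\operatorname{dist}(\cdot,S)$, with equality if every $T(p)$ is a halfspace. Moreover,*

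$$u'(x-p)\le\rho_p(x)\,\|u+v\|_*\qquad\forall u,v\in N(p). \tag{5}$$

**Proof** Let $p$ be a projection of $x\notin S$ on $S$. Since $p$ minimizes the convex function $\|\cdot-x\|$ on $S$, it also minimizes it on $p+T(p)$. Hence $\rho_p(x)\ge\operatorname{dist}(x,S)$.

If $T(p)$ is a halfspace and $x-p\notin T(p)$, the second constraint in (4) implies the first. Then $\rho_p(x)=\operatorname{dist}(x,p+T(p))\le\operatorname{dist}(x,S)$. If $x-p\in T(p)$, then $\rho_p(x)=0$.

Finally, any $d$ feasible in (4) satisfies $u'(x-p)\le-u'd\le-(u+v)'d$, which gives (5). □

We shall repeatedly use the convexity argument of S. M. Robinson [15]: for $t\ge0$ and $\delta>0$,

$$\bar g(x)\le t,\quad \bar g(\hat x)\le-\delta\quad\Longrightarrow\quad\frac{\delta x+t\hat x}{\delta+t}\in S. \tag{6}$$

An *extended description* of $S$ is a convex function $G:R^{n+k}\to R^m$ such that $S=\{x\mid G(x,z)\le0\text{ for some }z\}$. Its constant $\gamma(G)$ refers to its feasible region in $R^{n+k}$, in any norm with $\|(x,z)\|\ge\|x\|$. Finiteness of $\gamma(G)$ does not depend on the norm.

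**Theorem 2.3 Lower Bound** *If a description $g$ of $S$ satisfies the Slater CQ, then*

$$\rho_p(x)\le\gamma_g(p)\,\|g(x)_+\|_\infty\qquad\forall x\in R^n,\ p\in\partial S. \tag{7}$$

*Under the strong Slater CQ, therefore,*

$$\operatorname{dist}(x,S)\le\rho_S(x)\le\gamma(g)\,\|g(x)_+\|_\infty. \tag{8}$$

*Likewise, if an extended description $G$ satisfies the strong Slater CQ, then $\rho_S(x)\le\gamma(G)\|G(x,z)_+\|_\infty$ for all $(x,z)$.*

**Proof** We may assume $x\notin S$. Let $t:=\bar g(x)$, and take any $\hat x$ with $\delta:=-\bar g(\hat x)>0$. The vector $d:=(t/\delta)(\hat x-p)$ lies in $T(p)$, and by (6)

$$x-p+d=\frac{\delta+t}{\delta}\left(\frac{\delta x+t\hat x}{\delta+t}-p\right)\in T(p).$$

Thus $\rho_p(x)\le t\|\hat x-p\|/\delta$. Taking the infimum over $\hat x$ gives (7), and (8) follows.

For $G$, choose $w$ with $G(p,w)\le0$. Then $(p,w)$ is a boundary point of the feasible region of $G$, because interior points project into $\operatorname{int}S$. Repeat the argument with $t:=\bar G(x,z)$ and $\delta:=-\bar G(\hat x,\hat z)$, and use $\|\hat x-p\|\le\|(\hat x,\hat z)-(p,w)\|$. □

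This already gives a set for which no reformulation helps.

**Example 2.4** Use the $\infty$-norm, and let $S$ be the relative entropy cone with one variable bounded:

$$S:=\operatorname{cl}\{x\in R^3\mid 0<x_1\le1,\ x_2>0,\ x_2\log(x_2/x_1)\le x_3\}.$$

For $t\ge e$, the vectors $u:=(1,0,0)$ and $v:=(-1,(1+\log t)/t,-1/t)$ are normal to $S$ at $p^t:=(1,t,t\log t)$. Apply (5) and (7) at $x=(2,0,0)$. Every description with a Slater point satisfies

$$\gamma_g(p^t)\ \ge\ \frac{t}{(2+\log t)\,\bar g(2,0,0)}\ \ge\ \frac{\|p^t\|}{3\,\bar g(2,0,0)\log^2\|p^t\|}. \tag{9}$$

Hence no description of $S$ satisfies the strong Slater CQ. A fixed Slater point gives $\gamma_g(p^t)=O(\|p^t\|)$, so reformulation can improve this trivial growth rate by at most a squared logarithm.

## 3 Exactness of the Lower Bound

We now show that $\rho_S$ is the only obstruction. We first identify the sets on which it takes an infinite value.

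**Definition 3.1 Pinched Set** *$S$ is pinched if there exist $p^j\in\partial S$, normals $u^j,v^j\in N(p^j)$ and a vector $u\ne0$ such that*

$$u^j\to u,\qquad v^j\to-u,\qquad \sup_j\,(u^j)'p^j<\infty. \tag{10}$$

Geometrically, $S$ touches the edges of arbitrarily sharp wedges that contain it, and one face of each wedge lies in a hyperplane at bounded distance from the origin. Necessarily $\|p^j\|\to\infty$: at a limit point of $\{p^j\}$ both $u$ and $-u$ would be normal, although $S$ has interior.

**Lemma 3.2** *$S$ is pinched if and only if $\rho_S(x)=\infty$ for some $x$.*

**Proof** If (10) holds, then (5) gives $\rho_S(x)=\infty$ whenever $u'x>\sup_j(u^j)'p^j$.

Conversely, let $\rho_S(x)=\infty$. Choose $p^j$ with $\rho_{p^j}(x)>j$, and write $T_j:=T(p^j)$. Then $x-p^j$ lies outside the closed convex set $T_j-(T_j\cap jB)$. Strict separation gives $u^j\in N(p^j)$ with $\|u^j\|_*=1$ and

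$$(u^j)'(x-p^j)>j\max_{d\in T_j\cap B}(-u^j)'d=j\min_{v\in N(p^j)}\|u^j+v\|_*.$$

The equality is the formula for the support function of an intersection [16, Corollary 16.4.1]. Let $v^j$ attain the minimum. The left side is at most $\operatorname{dist}(x,S)$, so $u^j+v^j\to0$. It is also positive, so $(u^j)'p^j\le\|x\|$. A subsequence satisfies (10). □

The next lemma finds one tangent direction at $p$ that serves for all $x$. It rests on the classical theorem of Minkowski and Radon [2]: if $K\subset R^n$ is compact and convex with nonempty interior and centroid $c$, then $c-K\subset n(K-c)$. Equivalently,

$$(n+1)c-K\subset nK. \tag{11}$$

**Lemma 3.3** *For each $p\in\partial S$ there is $z_p\in T(p)$ with $\|z_p\|\le n$ such that $x-p+tz_p\in T(p)$ whenever $x\in R^n$ and $t\ge\rho_p(x)$.*

**Proof** Apply (11) to $K:=T(p)\cap B$ and put $z_p:=(n+1)c$. Since $0\in K$, we have $z_p\in nK$. Also $z_p-K\subset T(p)$. If $d$ attains the minimum in (4) and $t\ge\|d\|$, then $d\in tK$, so $tz_p-d\in T(p)$. Adding $x-p+d\in T(p)$ completes the proof. □

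We next turn any family of such directions into a description. No continuity in $p$ or $x$ is required.

**Lemma 3.4** *Let $h:R^n\to[0,\infty)$ be any function. Suppose that for each $p\in\partial S$ there is $e_p\in T(p)\cap B$ such that*

$$x-p+h(x)e_p\in T(p)\qquad\forall x\in R^n. \tag{12}$$

*Then for each $\epsilon>0$ there is a description $f:R^n\to R$ of $S$ with $\gamma(f)\le1+\epsilon$ and $f(x)\le h(x)+\epsilon(1+\|x\|)$ for all $x$.*

**Proof** Define

$$H(x):=h(x)+\epsilon(1+\|x\|),\qquad \kappa(\ell):=\sup_{x}\frac{\ell(x)}{H(x)},\qquad f:=\sup_{\ell\in\mathcal A}\frac{\ell}{\kappa(\ell)}. \tag{13}$$

Each $\ell\in\mathcal A$ is positive somewhere and grows at most linearly, so $0<\kappa(\ell)<\infty$. Hence $f$ is convex and real valued, with $f\le H$. It is nonpositive on $S$ and, by separation, positive outside $S$.

Fix $p\in\partial S$. Choose $w\in\operatorname{int}T(p)$ with $\|w\|\le\epsilon$, and let

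$$D:=\left\{w+e_p+\frac{x-p}{H(x)}\ \middle|\ x\in R^n\right\}.$$

This set is bounded. By (12) and $H\ge h$, it lies in the closed set $w+T(p)\subset\operatorname{int}T(p)$. Now $\operatorname{int}T(p)$ is the increasing union of the open sets $t(\operatorname{int}S-p)$, $t>0$. One of them contains the compact set $\operatorname{cl}D$, so $p+sD\subset S$ for some $s>0$.

Put $\hat x:=p+s(w+e_p)$. For every $\ell\in\mathcal A$ and every $x$, since $\ell(p)\le0$,

$$0\ge\ell\left(\hat x+s\,\frac{x-p}{H(x)}\right)=\ell(\hat x)+s\,\frac{\ell(x)-\ell(p)}{H(x)}\ge\ell(\hat x)+s\,\frac{\ell(x)}{H(x)}.$$

Taking the supremum over $x$ gives $\ell(\hat x)\le-s\kappa(\ell)$. Thus $f(\hat x)\le-s$, while $\|\hat x-p\|\le(1+\epsilon)s$. Hence $\gamma_f(p)\le1+\epsilon$. □

These lemmas yield the main result.

**Theorem 3.5 Best Strong Slater Error Bound** *Let $S\ne R^n$ be closed and convex with nonempty interior, and let the norm be arbitrary. The following are equivalent:*

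*(a) Some description of $S$ satisfies the strong Slater CQ.*

*(b) Some extended description of $S$ satisfies the strong Slater CQ.*

*(c) $\rho_S$ is finite on $R^n$.*

*(d) $S$ is not pinched.*

*When these hold, for every $x\in R^n$,*

$$\inf\big\{\gamma(g)\,\|g(x)_+\|_\infty\ \big|\ g\text{ describes }S,\ \gamma(g)<\infty\big\}=\rho_S(x). \tag{14}$$

*Moreover, for each $\epsilon>0$ there is then a single description $f:R^n\to R$ with*

$$\gamma(f)\le1+\epsilon,\qquad f(x)\le n\rho_S(x)+\epsilon(1+\|x\|)\quad\forall x\in R^n. \tag{15}$$

**Proof** Plainly (a) implies (b). Theorem 2.3 shows that (b) implies (c), and Lemma 3.2 that (c) and (d) are equivalent. If (c) holds, Lemma 3.3 gives (12) with $h:=n\rho_S$ and $e_p:=z_p/n$. Lemma 3.4 then gives (15), and hence (a).

Both sides of (14) vanish on $S$, and "$\ge$" is (8). For the reverse inequality, fix $x^0\notin S$ and $0<\epsilon<1$. Let $r:=\rho_S(x^0)>0$, and let $d_p$ attain $\rho_p(x^0)$ in (4). Set

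$$e_p:=(1-\epsilon)\frac{d_p}{r}+\epsilon\frac{z_p}{n},\qquad h(x^0):=\frac r{1-\epsilon},\qquad h(x):=\frac{n\rho_S(x)}{\epsilon}\quad(x\ne x^0).$$

Then $e_p\in T(p)\cap B$. We have $h(x^0)e_p\in d_p+T(p)$, and $h(x)e_p\in\rho_S(x)z_p+T(p)$ for $x\ne x^0$. So (12) holds for all $x$. Lemma 3.4 gives a description $f$ with

$$\gamma(f)f(x^0)\le(1+\epsilon)\left(\frac r{1-\epsilon}+\epsilon(1+\|x^0\|)\right).$$

Letting $\epsilon\to0$ proves (14). □

The repair can also be made one constraint at a time. Suppose $S=C_1\cap\dots\cap C_m$ with closed convex $C_i\ne R^n$. Define $f_i$ as in (13), using only those $\ell$ that are nonpositive on $C_i$. Then $f_i$ describes $C_i$ and $f_i\le f$, so $(f_1,\dots,f_m)$ describes $S$ with constant at most $\gamma(f)$.

The factor $n$ in (15) is the cost of using one description for all $x$. It cannot be lowered in any norm.

**Proposition 3.6 Sharpness of the Factor $n$** *For every norm on $R^n$ and every $\theta\in(0,1)$ there is a simplicial cone $S$ with the following property. For each description $g$ with $\gamma(g)<\infty$, some unit vector $x$ satisfies $\rho_S(x)\le1$ and $\gamma(g)\|g(x)_+\|_\infty\ge\theta n$.*

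**Proof** Take $a$ with $\|a\|_*=1$ and linearly independent unit vectors $y^1,\dots,y^n$ with $a'y^i\ge\theta$. Let $S$ be the cone they generate. Each $T(p)$ contains $S$ and $-p$, so the choice $d=y^i$ shows that $\rho_S(-y^i)\le1$.

Let $M:=\max_i\bar g(-y^i)>0$, and let $\hat x=\sum_i\xi_iy^i$ satisfy $\delta:=-\bar g(\hat x)>0$. By (6), $M\hat x-\delta y^i\in S$, so $\xi_i\ge\delta/M$ for every $i$. Hence $\|\hat x\|\ge a'\hat x\ge\theta n\delta/M$. This gives $\gamma_g(0)M\ge\theta n$. □

Even when the strong Slater CQ can be achieved, the unavoidable overestimate in (3) can grow arbitrarily fast.

**Example 3.7** Let $\psi$ be convex and continuously differentiable on $[0,\infty)$, with $\psi(0)=0$ and with derivative at least $1$ and tending to infinity. Let $\phi$ be its inverse and $\dot\phi$ the derivative of $\phi$. Use the $\infty$-norm, and let

$$F(x):=|x_1|+x_2^2/x_3-\phi(x_3),\qquad S:=\operatorname{cl}\{x\in R^3\mid x_3>0,\ F(x)\le0\}.$$

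At a boundary point $p$ with $p_3=t>0$, the cone $N(p)$ is generated by the subgradients of $F$:

$$y_\sigma=\big(\sigma,\ 2p_2/t,\ -p_2^2/t^2-\dot\phi(t)\big),\qquad |\sigma|\le1,\quad \sigma p_1=|p_1|.$$

They are uniformly bounded, because $p_2^2\le t\phi(t)\le t^2$ and $0<\dot\phi\le1$. By concavity, for each fixed $t_0>0$,

$$y_\sigma'p=\phi(t)-t\dot\phi(t)\ge\phi(t_0)-t_0\dot\phi(t).$$

Since $\dot\phi\to0$ and $\phi$ is unbounded, $y_\sigma'p\to\infty$ as $t\to\infty$. As $\|p\|\to\infty$ forces $t\to\infty$, (10) is impossible. So $S$ has descriptions satisfying the strong Slater CQ.

For $s>0$ take $t=\psi(s)$, $p=(0,\sqrt{st},t)$ and $x=(s+1,0,0)$. Then $y_1'(x-p)\ge1$. Also $\|y_1+y_{-1}\|_1\le8\sqrt{s/t}$, because $\dot\phi(t)\le s/t\le1$. By (5) and (8), every such description satisfies

$$\gamma(g)\|g(x)_+\|_\infty\ge\tfrac18\sqrt{\psi(s)/s},\qquad\text{although}\quad\operatorname{dist}(x,S)\le s+1.$$

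## 4 Error Bounds That Survive Tightening

We turn to Klatte's condition [7], the strongest of the three in [8].

**Definition 4.1 Bounded Excess** *A description $g$ has bounded excess if there are $\delta>0$ and $r\ge1$ such that every $p\in S$ is within distance $r$ of a point $\hat x$ with $\bar g(\hat x)\le-\delta$.*

This implies $\gamma(g)\le r/\delta$. It also gives the strong Slater CQ, and hence a global error bound, for the tightened system $\bar g+\delta/2\le0$.

Without bounded excess, no consistent system $g(x)\le b$ with $b<0$ has a global bound of the form

$$\operatorname{dist}(x,\{y\mid g(y)\le b\})\le\omega\big(\|(g(x)-b)_+\|_\infty\big) \tag{16}$$

with $\omega$ real valued and nondecreasing. Indeed, the right side is at most $\omega(\|b\|_\infty)$ on $S$, so (16) would give bounded excess with $\delta=\min_i(-b_i)$.

**Definition 4.2 Weakly Pinched Set** *For $\lambda\ge0$ let*

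$$\eta(\lambda):=\inf\Big\{\max_{q\in S\cap(p+B)}-\ell(q)\ \Big|\ p\in S,\ \ell\in\mathcal A,\ \ell(0)\ge-\lambda\Big\}.$$

*$S$ is weakly pinched if $\eta(\lambda)=0$ for some $\lambda$.*

Thus pieces of $S$ of unit radius flatten against hyperplanes that bound $S$ and stay at bounded distance from the origin.

**Theorem 4.3 Sets Admitting Bounded Excess** *A closed convex set $S\ne R^n$ with nonempty interior has a description with bounded excess if and only if it is not weakly pinched.*

**Proof** Let $g$ have bounded excess with constants $\delta$ and $r$. Fix $\lambda\ge0$, and let $M>0$ be an upper bound for $\bar g$ on $(\lambda+1)B$. If $\ell\in\mathcal A$ and $\ell(0)\ge-\lambda$, this ball contains a point $x$ with $\ell(x)\ge1$. Given $p\in S$, take $\hat x$ as in Definition 4.1. By (6), $\delta\ell(x)+M\ell(\hat x)\le0$, so $\ell(\hat x)\le-\delta/M$. The point $q:=p+(\hat x-p)/r$ lies in $S\cap(p+B)$ and has $\ell(q)\le-\delta/(Mr)$. Hence $\eta(\lambda)\ge\delta/(Mr)>0$.

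Conversely, suppose $\eta(\lambda)>0$ for all $\lambda$. For $p\in S$, let $c_p$ be the centroid of $S\cap(p+B)$, a set with nonempty interior. By (11), for each $q$ in this set there is $\tilde q\in S$ with $(n+1)c_p=q+n\tilde q$. Therefore $\ell(c_p)\le\ell(q)/(n+1)$ for $\ell\in\mathcal A$, and

$$\mu(\ell):=\inf_{p\in S}-\ell(c_p)\ge\frac{\eta(\lambda)}{n+1}\qquad\text{whenever }\ell(0)\ge-\lambda.$$

In particular $0<\mu(\ell)<\infty$. Put $f:=\sup_{\ell\in\mathcal A}\ell/\mu(\ell)$. If $\ell(x)>0$, then $\ell(0)\ge-\|x\|$, and so

$$\frac{\ell(x)}{\mu(\ell)}\le\frac{(n+1)\operatorname{dist}(x,S)}{\eta(\|x\|)}.$$

Thus $f$ is real valued and convex, and it describes $S$. Since $f(c_p)\le-1$ and $\|c_p-p\|\le1$, it has bounded excess. □

By Theorems 3.5 and 4.3, every pinched set is weakly pinched. The converse fails.

**Example 4.4** Let

$$S:=\left\{x\in R^3\ \middle|\ 0<x_1<1,\ \ x_3\ge\frac{1+x_2^2}{x_1}+\frac1{1-x_1}\right\}.$$

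This is the epigraph of a smooth convex function that tends to infinity at the edges of its domain. So $S$ is closed and all its tangent cones are halfspaces. By Lemma 2.2 and Theorem 3.5, it has descriptions satisfying the strong Slater CQ, and the infimum (14) is the true distance.

Now take the $\infty$-norm, $\ell(x):=x_1-1$, and for $j\ge2$ the boundary point $p^j$ with $p^j_1=1-1/j$ and $p^j_2=j$. Then $p^j_3/j^2\to1$. Every $q\in S\cap(p^j+B)$ satisfies

$$1>q_1\ge\frac{q_2^2}{q_3}\ge\frac{(j-1)^2}{p^j_3+1}\longrightarrow1.$$

Hence $\eta(1)=0$. Whatever description of $S$ is chosen, every tightening $g(x)\le b$ with $b<0$ is inconsistent or has no global error bound of the form (16).

## 5 Where Pinching Occurs

Example 2.4 is an instance of a general fact. It resembles Mirkil's characterization of polyhedral cones by the closedness of their projections [12].

**Theorem 5.1 Truncated Cones** *Let $K\subset R^n$ be a closed convex cone with nonempty interior, and let $K_a:=\{x\in K\mid a'x\le1\}$ for $a\ne0$. If $K$ is polyhedral, every $K_a$ has a description with bounded excess. Otherwise, for some $a$, no description or extended description of $K_a$ satisfies the strong Slater CQ.*

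**Proof** Each $K_a$ has interior. If $K$ is polyhedral, describe $K_a$ by nonconstant affine functions. A small tightening is consistent and satisfies (16) with a linear $\omega$, by Hoffman's theorem [6]. This gives bounded excess.

Let $K$ be nonpolyhedral. A closed convex set with interior is the intersection of its supporting halfspaces at those boundary points where the normal cone is a ray [16, Theorem 18.8]. Hence there are distinct vectors $v^j$ with $\|v^j\|_*=1$, and points $q^j\in\partial K$, such that the normal cone of $K$ at $q^j$ is the ray through $v^j$. Passing to a subsequence, assume $v^j\to-a$ and $v^j\ne-a$ for all $j$.

The polar of $K$ is closed, so it contains $-a$, and $a'q^j\ge0$. Equality would make $-a$ a unit normal at $q^j$, which is excluded. Thus $p^j:=q^j/(a'q^j)$ is a boundary point of $K_a$ at which both $a$ and $v^j$ are normal. Since $a'p^j=1$, (10) holds with $u^j=a$, and Theorem 3.5 applies. □

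The hypotheses of S. M. Robinson [15] and Deng [3] correspond to a recession cone that is $\{0\}$ or has interior. Up to lines contained in $S$, the only other recession cones that exclude pinching are those in the plane.

**Theorem 5.2 Recession Cones** *Let $C\ne R^n$ be a closed convex cone and $L:=C\cap(-C)$. The following are equivalent:*

*(a) Every closed convex set with nonempty interior and recession cone $C$ has a description with bounded excess.*

*(b) Every such set has a description satisfying the strong Slater CQ.*

*(c) $C=L$, or $\operatorname{int}C\ne\emptyset$, or $\dim L\ge n-2$.*

**Proof** Clearly (a) implies (b). The sets in question have the form $S_0+L$, where $S_0\subset L^\perp$ has recession cone $C\cap L^\perp$. A description of $S_0$ with bounded excess gives one of $S_0+L$ by composition with the orthogonal projection. If $S_0$ is pinched, so is $S_0+L$. We may therefore assume $L=\{0\}$.

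*(c) implies (a).* It suffices to find $r\ge1$ and $\delta>0$ such that each $p\in S$ is within distance $r$ of a point $\hat x$ with $\hat x+\delta B\subset S$. For then $-\ell(p+(\hat x-p)/r)\ge\delta/r$ for all $\ell\in\mathcal A$, and Theorem 4.3 applies. If $C=\{0\}$, then $S$ is bounded and one ball serves for all $p$. If $C$ has interior, translate a ball in $C$ by $p$.

In the remaining case $n=2$ and $C$ is a ray. The required property does not depend on the norm or on affine coordinates. So use the $\infty$-norm, let $C$ be generated by $(0,1)$, and let $\delta B\subset S$ with $\delta\le\frac12$. There is $M>0$ with $x_2\ge-M(1+|x_1|)$ on $S$, since otherwise $(0,-1)$ would be a recession direction. Given $p\in S$, put $y:=(0,(p_2)_+)$, so that $y+\delta B\subset S$.

If $|p_1|\le1$, then $\|y-p\|\le1+2M$, and we take $\hat x=y$. If $|p_1|>1$, the segment from $p$ to $y$ has slope at most $2M$ in absolute value. Then $S$ contains every $x$ with $x_1$ between $p_1$ and $p_1-\operatorname{sign}p_1$ and with $x_2\ge p_2+2M$. This region contains a ball of radius $\frac12$ centered within distance $1+2M$ of $p$.

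*(b) implies (c).* Suppose (c) fails. In suitable coordinates $C=\{0\}\times D$, where $D\ne\{0\}$ is a pointed closed convex cone in $R^{n-1}$ and $n-1\ge2$. Use the Euclidean norm. Choose $c$ with $c'y>0$ on $D\setminus\{0\}$. Since the unit sphere of $R^{n-1}$ is connected, $D$ has a boundary point $d\ne0$. Let $w$ be a unit normal to $D$ at $d$. Define

$$S:=\{(s,y)\mid 0\le s\le1,\ c'y\ge0,\ \operatorname{dist}(y,D)\le\sqrt{s\,c'y}\}.$$

This set is closed and convex, has $(\frac12,d)$ in its interior, and has recession cone $C$.

For large $\tau$ choose $t>0$ so that $y:=td+\tau w$ satisfies $c'y=\tau^2$. The projection of $y$ on $D$ is $td$, so $p:=(1,y)\in\partial S$. One normal at $p$ is $u:=(1,0)$, with $u'p=1$. Another is the gradient $(-\tau^2,\,2\tau w-c)$ of the function $\operatorname{dist}(y,D)^2/s-c'y$, which is convex for $s>0$. Divided by $\tau^2$, this gradient tends to $-u$. So $S$ is pinched, and (b) fails. □

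We end with a common family of semidefinite feasible regions.

**Example 5.3** For a symmetric matrix $A\ne0$, let

$$S:=\{X\succeq0\mid\operatorname{tr}(AX)\le1\}.$$

If $A$ is positive definite, $S$ is bounded. If $A$ has a negative eigenvalue, the recession cone of $S$ has interior. In both cases Theorem 5.2 gives a description with bounded excess.

Otherwise $A$ is positive semidefinite and singular. Take unit eigenvectors $w$ and $y$ for the eigenvalue zero and for a positive eigenvalue, and let $Q$ be the rotation through a small angle $\theta>0$ in their plane. A positive multiple $X$ of $Qww'Q'$ satisfies $\operatorname{tr}(AX)=1$. Both $A$ and $-QAQ'$ are normal to $S$ at $X$, and letting $\theta\to0$ shows that $S$ is pinched.

Thus the strong Slater CQ is unattainable exactly when $A$ is positive semidefinite and singular. The smallest instance is the set of $2\times2$ matrices $X\succeq0$ with $X_{11}\le1$.

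## 6 Conclusion

For a closed convex set $S\ne R^n$ with interior, described by real valued convex inequalities, the tangent distance $\rho_S$ determines what the strong Slater CQ can achieve. If $\rho_S$ is finite everywhere, it may replace the distance in Mangasarian's bound, and no larger function may do so for all descriptions. Otherwise no description satisfies the CQ, with or without auxiliary variables. A weaker form of pinching decides whether any description has a global error bound after tightening. Both obstructions occur in dimension three and neither occurs in the plane.
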